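# Exact I/O Constants for Linear Algebra Kernels over All Write-Once Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study four kernels on $N\times N$ matrices, on a machine with a fast memory of $S$ words: matrix multiplication (GEMM), the symmetric product $\mathbf A\mathbf A^{\mathsf T}$ (SYRK), LU factorization without pivoting, and Cholesky factorization. The known I/O lower bounds with sharp constants assume that the algorithm performs the products of the classical three nested loops.

We replace this assumption by a restriction on writes. Each output entry is written once and may be read afterwards, and $o(N\sqrt S)$ other writes are allowed. Words belong to a finite field with at least $N$ elements. The algorithm is otherwise arbitrary: it may be adaptive and randomized, encode its data, and compute any function for free. For $1\ll S\ll N^2$, we prove that the optimal number of reads is $(c+o(1))N^3/\sqrt S$, where $c=2$ for GEMM, $1/\sqrt2$ for SYRK, $2/3$ for LU and $1/3$ for Cholesky. The same constants hold in exact real arithmetic with divisions, square roots and comparisons.

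## 1 Introduction

Data movement often determines the time and energy spent on dense matrix computations. A long line of work therefore studies the number of words that must travel between a slow memory and a fast memory of size $S$. For the main kernels, even the leading constant is known. Beaumont, Eyraud-Dubois, Vérité and Langou [7] found it for SYRK and Cholesky, and discovered that symmetry raises the operational intensity by a factor $\sqrt2$.

These results concern the best order for a fixed list of operations. They do not apply to an algorithm that forms other products, exploits cancellation, or compresses its partial sums. The discovery in [7] shows how much such assumptions matter: an earlier Cholesky bound had a matching algorithm, yet it was beaten by a form of reuse that its proof had left out. We ask whether the sharp constants belong to the *problems*, or only to the classical algorithms.

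Some restriction is needed, since Strassen's algorithm [19] reduces even the exponent of the communication volume. It does so by writing many intermediate values to slow memory. We show that, when such writes are rare, no algorithm improves the leading term of the best classical write-once schedule.

**Theorem 1.1.** *Consider the model of Section 3.1 over $\mathbb F_q$, in which each output entry is written once and can be read only afterwards, and at most $W$ other writes are made. Assume that*
$$S\to\infty,\qquad N^2/S\to\infty,\qquad q\ge N,\qquad W=o(N\sqrt S). \tag{1}$$
*Then the smallest worst-case number of reads is $(c+o(1))N^3/\sqrt S$, where $c$ is given below.*

| Kernel | GEMM | SYRK | LU | Cholesky |
|---|---|---|---|---|
| $c$ | $2$ | $1/\sqrt2$ | $2/3$ | $1/3$ |

*The lower bounds hold even for randomized algorithms with success probability $1/q$. The upper bounds are attained by deterministic algorithms with $W=0$.*

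There are only $O(N^2)$ writes, so the same formula gives the total I/O volume. Section 2 discusses earlier work and Section 3 sets up the proof. Our contributions are:

- a bound, valid for every algorithm in the model, on the number of outputs produced in a short interval, in which the fast memory contributes only $(1+o(1))S$ (Section 4.1);
- the four lower bounds of Theorem 1.1 (Section 4.2), which are matched by versions of known algorithms (Section 5);
- the same lower bounds in exact real arithmetic (Section 4.3).

With $W=0$, we obtain the leading constant of the time–space tradeoff for matrix multiplication on general branching programs over these fields.

The theorem also separates the two symmetric kernels. For SYRK, the triangle blocks of [7] are optimal among all algorithms in the model. For Cholesky, the optimum is the constant $1/3$ of Béreux's algorithm [8]. The smaller constant $1/(3\sqrt2)$ of [7] is therefore out of reach without auxiliary writes, whatever arithmetic is used.

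## 2 Related Works

### 2.1 Fixed sets of operations

Hong and Kung [13] proved the $\Omega(N^3/\sqrt S)$ bound for classical matrix multiplication. Irony, Toledo and Tiskin [14] gave a geometric proof, which Ballard *et al.* [3] extended to factorizations. The constant $2$ for GEMM is due to Smith *et al.* [18], and the lower bound with constant $2/3$ for LU to Kwasniewski *et al.* [16]. The constants $1/\sqrt2$ for SYRK and $1/(3\sqrt2)$ for Cholesky come from [7]. Al Daas *et al.* [2] treat further symmetric products.

All these bounds allow any number of writes but prescribe the products. The bounds for Strassen-like algorithms in [4] also fix the computation graph. Carson *et al.* [11] study which algorithms can minimize writes as well as reads.

### 2.2 Arbitrary algorithms

Borodin and Cook [9] introduced the standard method for branching programs with read-only input and write-only output. One bounds the probability that a short computation produces many correct outputs, and takes a union bound over its initial state. Abrahamson [1] obtained in this way the order $\Theta(N^3/\sqrt S)$ for matrix multiplication. Beame, Kornerup and Whitmeyer [6] extended it to quantum algorithms.

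These results do not identify the constant, and they allow neither readable outputs nor a work area. Readable outputs are essential for studying factorizations, since left-looking algorithms rely on them. We know of no earlier algorithm-independent bound with a sharp constant for any of the four kernels.

We use several existing ideas. The union bound over states comes from [9], and the rigidity of random matrices from [1]. Decomposing a branching program into rectangles, and testing these against quadratic forms of large rank, follows [10, 5]; see also Klauck [15] for matrix products. We handle the work area by playing many instances of a game against one advice string, as in [12].

## 3 Assumptions and Methodology

### 3.1 Machine model

A word is an element of $\mathbb F=\mathbb F_q$. The fast memory has at most $q^S$ states. A *configuration* consists of a step number and a state. At each step the algorithm reads a word, writes a word, or halts. The instruction is an arbitrary function of the configuration. The next state is an arbitrary function of the configuration and of the word read.

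The slow memory has three parts.

- The **input** is read-only.
- Each entry of the **output** is written once. It may be read after this write, but not before. (Otherwise the pattern of written entries could serve as uncounted storage.)
- The **work area** is initially zero, has addresses of $O(1)$ words, and may be read freely. It receives at most $W$ writes in total.

A randomized algorithm is a distribution over deterministic algorithms that obey the same resource bounds.

GEMM outputs $\mathbf A\mathbf B$, and SYRK outputs the lower triangle of $\mathbf A\mathbf A^{\mathsf T}$. The factorizations receive a matrix with nonzero leading principal minors. Over $\mathbb F$, Cholesky means the form $\mathbf L\mathbf D\mathbf L^{\mathsf T}$. Our hard inputs have $\mathbf D=\mathbf I$, so the lower bound also covers the form $\mathbf L\mathbf L^{\mathsf T}$, with $\sqrt1=1$.

All asymptotic statements refer to a sequence of parameters satisfying (1), and inequalities are meant for sufficiently large $N$.

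### 3.2 Hard inputs

Fix $0<\delta\le1/4$ and let $b=\lceil\delta N\rceil$. For the two *product kernels*, GEMM and SYRK, the input is uniformly random. For the two *factorizations*, let
$$\mathbf L=\begin{pmatrix}\mathbf I_b&0\\ \mathbf L_{21}&\mathbf L_{22}\end{pmatrix},$$
where $\mathbf L_{22}$ is unit lower triangular and all free entries are independent and uniform. The Cholesky input is $\mathbf L\mathbf L^{\mathsf T}$. The LU input is $\mathbf L\mathbf U$, where $\mathbf U^{\mathsf T}$ is an independent copy of $\mathbf L$.

We describe all four cases by a set $V$ of at most $2N$ *rows*, a vector $x_i\in\mathbb F^N$ for each $i\in V$, and a graph $\Gamma$ on $V$.

| Kernel | Vectors $x_i$ | Graph $\Gamma$ |
|---|---|---|
| GEMM | rows of $\mathbf A$ and of $\mathbf B^{\mathsf T}$ | complete bipartite |
| SYRK | rows of $\mathbf A$ | complete |
| LU | last $N-b$ rows of $\mathbf L$ and of $\mathbf U^{\mathsf T}$ | complete bipartite |
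| Cholesky | last $N-b$ rows of $\mathbf L$ | complete |

The first $m_i$ coordinates of $x_i$ are random, where $b\le m_i\le N$. For product kernels, $m_i=N$. For factorizations, coordinate $m_i+1$ equals $1$ and the later ones equal $0$. A *pair* is an edge $e=\{i,j\}$ of $\Gamma$. We write $m_e=\min(m_i,m_j)$ and $p_e(x)=\langle x_i,x_j\rangle$.

A *cell* is either a coordinate $x_{ik}$ with $k\le m_i$, which *involves* row $i$, or a product $p_e$, which involves both rows of $e$. For product kernels, the *output cells* are the products. For factorizations, they are the coordinates with $k>b$. The remaining cells are entries of the input.

Every other entry of the input or output is a constant, a copy of an input cell, or one of at most $N$ *diagonal values* $\langle x_i,x_i\rangle$.

A step *accesses* a cell if it reads it, or writes it as an output cell. In a correct run, the first access to an output cell is its write.

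### 3.3 Lower bound methodology

Fix a deterministic algorithm. We may assume that it makes at most $2N^3/\sqrt S$ reads. Its correct runs then have at most $3N^3/\sqrt S$ steps, and we stop all runs at that point. Set
$$K=\lceil\delta^{-2}\rceil,\qquad \ell=\lceil N\sqrt S\rceil,\qquad w=\lceil\delta S\rceil,\qquad n=\lceil32K\sqrt S/\delta\rceil .$$
Since $n^2=O(S)$, we can fix a constant $\eta>0$ with
$$\eta\le\delta/2,\qquad \eta K^2n^2\le\delta S/8. \tag{2}$$

Cut each run into *windows*. A window ends as soon as it has made $\ell$ steps or written $w$ output cells. An *interval* is a sequence of at most $K$ consecutive windows. A row is *heavy* in an interval if it is involved in at least $\delta N/8$ of the cells accessed there. An interval has at most $16K\ell/(\delta N)\le n$ heavy rows.

**Definition 3.1.** Let $e=\{i,j\}$ be a pair and $k\le m_e$. The pair *meets in column $k$* during a window if that window accesses both $x_{ik}$ and $x_{jk}$. It *misses column $k$* in an interval if this happens in none of its windows. The pair is *complete* in the interval if it misses fewer than $\eta N$ columns.

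Both rows of a complete pair are heavy, because $m_e-\eta N\ge\delta N/2$.

**Definition 3.2.** For a factorization, let $h\ge b$ be an integer and $Z\subseteq V$. The *targets* are the cells $x_{ik}$ with $i\in Z$ and $k>h$. A pair $e$ is *relevant* if $m_e\ge h$ and $e$ has a row in $Z$. For a product kernel we always take $h=0$ and $Z=V$; all output cells are targets, and all pairs are relevant.

If $e$ is not relevant, then $p_e$ depends only on rows outside $Z$ or only on the first $h$ columns.

We will show that an interval produces essentially at most one target per relevant complete pair, plus $S$ targets due to its initial state. We then apply this inequality one column at a time.

## 4 Lower Bounds

### 4.1 Outputs of an interval

**Theorem 4.1.** *Fix $h$. Outside a set of hard inputs of probability $q^{-\Omega(N)}$, every correct run admits a set $\mathcal X$ of at most $\delta N^2$ output cells with the following property. For every interval $I$ and every $Z$, the number of targets outside $\mathcal X$ written during $I$ is at most*
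$$(1+\delta)S+\#\{\text{relevant pairs that are complete in }I\}.$$

We first show that a short computation learns little about the products of incomplete pairs. We then use this to bound its probability of producing too many correct outputs.

#### 4.1.1 Incomplete pairs

Given a set $E$ of pairs and values $y_e\in\mathbb F$, define
$$\Delta_E(x)=q^{|E|}\,\mathbf 1[\,p_e(x)=y_e\text{ for all }e\in E\,].$$

**Lemma 4.2.** *There is a constant $\theta=\theta(K,\eta)>0$ with the following property. Let $H$ be a set of at most $n$ rows, and let $R_1,\dots,R_K$ be sets of coordinate cells of $H$. Let $f=f_1\cdots f_K$, where $f_t$ takes values in $\{0,1\}$ and depends only on the coordinates in $R_t$.*

*Let $E$ and $G$ be disjoint sets of pairs inside $H$. Assume that each $e=\{i,j\}\in E$ has at least $\eta N$ columns $k\le m_e$ for which no $R_t$ contains both $x_{ik}$ and $x_{jk}$. If the coordinates of $H$ are uniform on an affine subspace of codimension at most $\theta nN/2$, then for all values $y_e$,*
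$$\mathbb E[f\Delta_E\Delta_G]\le q^{\eta n^2}\,\mathbb E[f\Delta_G]+q^{-\theta nN/3}.$$

*Proof.* Choose an integer $s$ with $(1-\eta)^s\le\eta/4$, and put $\theta=\eta/(16s3^K)$. The *type* of a coordinate is the set of indices $t$ such that $R_t$ contains it. Let $H_{k,\tau}$ be the set of rows $i\in H$ for which $k\le m_i$ and $x_{ik}$ has type $\tau$.

View $\lambda\in\mathbb F^{E\cup G}$ as a symmetric $H\times H$ matrix whose other entries are zero. Call $\lambda$ *degenerate* if, for each of the $3^K$ ordered pairs $(\tau,\tau')$ of disjoint types,
$$\sum_{k=1}^N\operatorname{rank}\lambda[H_{k,\tau},H_{k,\tau'}]<2\theta nN. \tag{3}$$

*Degenerate matrices have few restrictions to $E$.* Fix a degenerate $\lambda$ and choose $s$ columns independently and uniformly. For each chosen column and each $(\tau,\tau')$, describe the submatrix in (3) by its rank $r$ and by a factorization with at most $2nr$ field elements. Then list the entries $\lambda_e$, $e\in E$, that belong to none of these submatrices.

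Each $e\in E$ is covered by a random column with probability at least $\eta$. The expected number of field elements in the description is therefore at most
$$s3^K\cdot2n\cdot2\theta n+(1-\eta)^sn^2\le\eta n^2/2 .$$
Some choice of columns achieves this bound. Hence the set $\mathcal B$ of restrictions to $E$ of degenerate matrices satisfies
$$|\mathcal B|\le N^s(n+1)^{s3^K}q^{\eta n^2/2}\le q^{\eta n^2},$$
where we use $n<N\le q$ and $n\to\infty$.

*Other matrices give small character sums.* Let $\chi$ be a nontrivial additive character of $\mathbb F$. Suppose that (3) fails for $(\tau,\tau')$, and let $\varphi$ be $\sum_e\lambda_ep_e$ plus any affine function. Let $x$ be uniform on the whole coordinate space of $H$. Let $u$ and $v$ be independent uniform vectors supported on the coordinates of type $\tau$ and of type $\tau'$, respectively. Then $x+u+v$ is uniform, and
$$\varphi(x+u+v)=\varphi(x+u)+\varphi(x+v)-\varphi(x)+\Phi(u,v),$$
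where $\Phi(u,v)=\sum_{k,i,j}\lambda_{ij}u_{ik}v_{jk}$ is a bilinear form of rank at least $2\theta nN$.

Since $\tau$ and $\tau'$ are disjoint, no factor $f_t(x+u+v)$ depends on both $u$ and $v$. For any functions $g,g'$ of modulus at most $1$, the Cauchy–Schwarz inequality gives
$$\big|\mathbb E_{u,v}\,g(u)g'(v)\chi(\Phi(u,v))\big|^2\le\Pr_{v,v'}[\Phi(\cdot,v-v')=0]=q^{-\operatorname{rank}\Phi}.$$
Applying this for each fixed $x$ yields
$$|\mathbb E[f\,\chi(\varphi)]|\le q^{-\theta nN}. \tag{4}$$

*Conclusion.* Expand $\Delta_E=\sum_{\lambda\in\mathbb F^E}\chi\big(\sum_e\lambda_e(p_e-y_e)\big)$. Each term indexed by $\mathcal B$ contributes at most $\mathbb E[f\Delta_G]$ in modulus. In the remaining terms, expand $\Delta_G$ in the same way. Also write the density of the affine subspace as a sum of at most $q^{\theta nN/2}$ characters of affine functions. This gives at most $q^{n^2+\theta nN/2}$ terms, each bounded by (4). Their total is at most $q^{-\theta nN/3}$, since $n=o(N)$. ∎

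#### 4.1.2 Lazy sampling

A hard input is *generic* if no nontrivial combination of at most $b/4$ rows vanishes on at least $3b/4$ of the first $b$ columns. By a union bound, an input fails to be generic with probability at most
$$2^{2N}\,2^N\,q^{b/4}\,q^{-3b/4}=q^{-\Omega(N)}. \tag{5}$$

A *procedure* is a deterministic, adaptive sequence of actions of two kinds: *query* a cell, or *open* a row and learn all its coordinates. Rows are initially *closed*. An execution is *sparse* if no closed row is ever involved in more than $b/4$ distinct queried cells.

The *lazy execution* of a procedure draws no input in advance.

- The first query of a cell involving a closed row receives a uniform answer. A repeated query receives the same answer. A cell whose rows are all open receives its true value.
- When row $i$ is opened, its *constraints* are the answered cells that involve $i$ and no other closed row. They are affine equations in its $m_i$ coordinates. If their linear parts are dependent, the execution aborts. Otherwise $x_i$ is drawn uniformly among their solutions.

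**Lemma 4.3.** *Let $\mathcal T$ be a set of transcripts of a procedure. The probability that a hard input is generic and gives a sparse execution with transcript in $\mathcal T$ is at most the probability that the lazy execution completes with transcript in $\mathcal T$.*

*Proof.* Extend the procedure so that it finally opens every row. Fix a generic input $x$ with a sparse execution. When a row is opened, it has at most $b/4$ constraints, and we claim they are independent. Restrict a linear relation among them to the unqueried coordinates among the first $b$. By genericity, the coefficients of the product constraints vanish. So do those of the coordinate constraints.

Let $c_i$ be the number of constraints of row $i$. Each uniform answer becomes a constraint exactly once, when the last of its rows is opened. The lazy execution therefore reproduces the execution on $x$ with probability
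$$q^{-\sum_ic_i}\prod_iq^{-(m_i-c_i)}=q^{-\sum_im_i},$$
which is the probability of $x$. Summing over $x$ proves the lemma. ∎

#### 4.1.3 Tests

The *advice* of a run consists of the diagonal values and of the time, address and value of each write to the work area. There are $q^{O(W+N)}$ possible advice strings.

Once an advice string is fixed, we can *replay* the algorithm from any configuration. Constants, diagonal values and work-area contents are supplied without queries. A read of a cell becomes a query, whether or not the cell has been written. A write of an output cell becomes a *prediction* of its value, followed at once by a query of that cell. With the true advice, the replay reproduces any interval of a correct run.

Set $\beta=\min(\theta/4,\delta/10)$ and $J=\lfloor\gamma N/\sqrt S\rfloor$, where the constant $\gamma>0$ is small enough that
$$Jn+\frac{2JK\ell}{\beta N}\le\beta N. \tag{6}$$

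A *test* specifies:

- a starting configuration and a number $K'\le K$ of windows;
- a set $H$ of at most $n$ rows and a subset $Z\subseteq H$, equal to $H$ for product kernels;
- a partition $E\cup F$ of the relevant pairs inside $H$;
- a set $D\subseteq\{1,\dots,Kw\}$ with $|D|\ge(1+\delta)S+|F|$.

We write $G$ for the set of pairs inside $H$ that are not relevant. There are $q^{S+O(1)}$ configurations, $q^{O(\sqrt S)}$ choices of $H$, and $2^{O(S)}$ choices for the rest. Hence there are at most $q^{S+o(S)}$ tests.

We execute up to $J$ tests in succession, as a single procedure. Let $B$ be the set of rows open before a test. If $H$ intersects $B$, the test fails. Otherwise we open $H$, replay $K'$ windows, and then open every row involved in at least $\beta N$ of the cells queried so far. By (6), we always have $|B|\le\beta N$.

For $i\notin B$, let $\Lambda_i$ be the space of linear forms on $\mathbb F^{m_i}$ spanned by the coordinates of row $i$ queried in earlier tests and by the linear parts of its products with rows of $B$. Then
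$$\dim\Lambda_i\le2\beta N. \tag{7}$$

A prediction is *fresh* if it satisfies two conditions:

1. Its cell has never been queried before and involves no row of $B$.
2. If its cell is $x_{ik}$ with $i\in H$, then $i\in Z$. Moreover, the form $x_{ik}$ lies outside the span of $\Lambda_i$, the first $h$ coordinates of row $i$, and the coordinates of row $i$ queried earlier in the test.

The test *passes* if no pair of $E$ is complete in the replayed interval and, for each $a\in D$, the $a$-th prediction exists, is fresh and is correct. We call these predictions *designated*.

**Lemma 4.4.** *In the lazy execution, conditionally on any history of fewer than $J$ tests, a given test passes with probability at most $3q^{-(1+3\delta/4)S}$.*

*Proof.* For $i\in H$, let $\mathcal A_i$ be the solution set of the constraints that row $i$ would have if it were opened first. We may assume these constraints are independent, since otherwise the execution aborts.

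*Step 1: independent products.* Define a *free execution* of the test. Draw each $x_i$, $i\in H$, independently and uniformly from $\mathcal A_i$. For each pair $e$ inside $H$, let $y_e$ be its recorded answer if there is one, and an independent uniform value otherwise. Answer queries of $p_e$ with $y_e$. Also draw in advance uniform answers for the unqueried cells that involve a row outside $B\cup H$. All other queries are answered as before. Expectations below refer to this execution.

Let $E_0$ be the set of previously queried pairs inside $H$. In the lazy execution, each pair of $E_0$ adds one constraint while $H$ is being opened. On outcomes that do not abort, the rows of $H$ thus have density at most $\Delta_{E_0}$ with respect to the uniform measure on $\prod_i\mathcal A_i$. For any other pair inside $H$, answering truthfully amounts to drawing $y_e$ uniformly with weight $\Delta_{\{e\}}$. Therefore
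$$\Pr[\text{pass}]\le\mathbb E[\mathbf 1_{\rm pass}\Delta_E\Delta_F\Delta_G]\le q^{|F|}\,\mathbb E[\mathbf 1_{\rm pass}\Delta_E\Delta_G]. \tag{8}$$

*Step 2: removing $E$.* Condition on all draws other than the rows of $H$, and on the values of all forms in $\Lambda_i$ for $i\in H$. These forms include the equations of $\mathcal A_i$. By (7), the rows of $H$ are now uniform on an affine subspace of codimension at most $2\beta nN\le\theta nN/2$. All answers other than coordinates of $H$ are fixed.

The *label* of an execution records, for each window $t$, its final configuration, the set $R_t$ of coordinates of $H$ it queries, and its ordered list of predicted cells. For $t>K'$ we put $R_t=\emptyset$. Since $q\ge N$ and $S=o(nN)$, the number of labels is at most
$$q^{O(S)}2^{KnN}=q^{o(nN)}.$$

The label determines which pairs inside $H$ are complete. Fix a label for which no pair of $E$ is complete. Let $f_t$ indicate that window $t$, started from its prescribed configuration, does all of the following:

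- it agrees with the label;
- it makes its designated predictions correctly;
- it queries no designated cell before the corresponding prediction;
- its designated predictions satisfy the remaining freshness conditions, evaluated using the history and $R_1,\dots,R_{t-1}$.

For $t>K'$ put $f_t=1$. The function $f_t$ depends only on the coordinates in $R_t$, because a window that queries exactly these coordinates is unaffected by the others. The product $\prod_tf_t$ indicates that this label occurs and the test passes.

Different labels describe disjoint events. We apply Lemma 4.2 to each label, sum, and remove the conditioning. This gives
$$\mathbb E[\mathbf 1_{\rm pass}\Delta_E\Delta_G]\le q^{\eta n^2}\,\mathbb E[\mathbf 1_{\rm pass}\Delta_G]+q^{-\theta nN/4}. \tag{9}$$

*Step 3: guessing.* We now use a different conditioning. Reveal the values $y_e$ for $e\in G$, the rows of $H\setminus Z$, and, for each $i\in H$, its first $h$ coordinates and the values of the forms in $\Lambda_i$. This determines $\Delta_G$. No product of $G$ is an output cell, since $G$ is empty for product kernels.

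Each later answer is already determined, or is an independent uniform value, or is a coordinate of a row of $Z$. At every moment, the rows of $Z$ are conditionally independent and uniform on affine spaces. The equations of these spaces are spanned by the forms in the second freshness condition. A fresh prediction is thus correct with conditional probability $1/q$, and
$$\mathbb E[\mathbf 1_{\rm pass}\Delta_G]\le q^{-|D|}\,\mathbb E[\Delta_G].$$

Finally, apply Lemma 4.2 for fixed $y$, with all $R_t$ empty, $f=1$, and $(G,\emptyset)$ in place of $(E,G)$. Its hypothesis holds because $m_e\ge\eta N$. It gives $\mathbb E[\Delta_G]\le2q^{\eta n^2}$. Together with (8), (9) and (2), this yields
$$\Pr[\text{pass}]\le2q^{|F|-|D|+2\eta n^2}+q^{n^2-\theta nN/4}\le3q^{-(1+3\delta/4)S}.\qquad∎$$

#### 4.1.4 Final result

*Proof of Theorem 4.1.* Call a generic input *bad* if some advice string and some sequence of $J$ tests give a sparse execution in which all tests pass. By Lemmas 4.3 and 4.4, bad inputs have probability at most
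$$q^{O(W+N)}\left(q^{S+o(S)}\cdot3q^{-(1+3\delta/4)S}\right)^J\le q^{O(W+N)-\delta SJ/2}=q^{-\Omega(N\sqrt S)}.$$
The last equality uses $W+N=o(N\sqrt S)$.

In view of (5), it remains to show that a generic input is bad if its run is correct and admits no set $\mathcal X$ as in the theorem. Take the true advice. Suppose that fewer than $J$ passing tests have been constructed, with a sparse execution. Let $\mathcal X$ consist of:

1. the output cells that involve a row of $B$;
2. the output cells already queried by the tests;
3. for factorizations, the cells $x_{ik}$ with $i\notin B$ and $k>h$ that lie in the span of $\Lambda_i$, the first $h$ coordinates, and the coordinates of row $i$ written before $x_{ik}$ in the run.

By (6), each of the first two groups has at most $\beta N^2$ cells. For the third, consider a row with $m_i>h$. Start from the span of $\Lambda_i$ and its first $h$ coordinates, and add the other $m_i-h$ coordinates in the order they are written. The dimension rises from at most $h+\dim\Lambda_i$ to $m_i$. So at most $\dim\Lambda_i$ additions leave it unchanged. By (7), the third group has at most $4\beta N^2$ cells. Hence $|\mathcal X|\le6\beta N^2\le\delta N^2$.

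By assumption, some $I$ and $Z$ violate the inequality of the theorem for this $\mathcal X$. Form the test that replays $I$, where $H$ is the set of heavy rows of $I$ outside $B$, with subset $Z\cap H$. Put the complete relevant pairs inside $H$ in $F$, and the incomplete ones in $E$. Let $D$ designate the targets outside $\mathcal X$ written during $I$. The violation gives $|D|\ge(1+\delta)S+|F|$.

The designated predictions are correct. They are also fresh, by the definition of $\mathcal X$ and because no output cell is read before it is written. The test therefore passes. Each row that stays closed during the replay is involved in fewer than $\beta N+\delta N/8\le b/4$ queried cells, so the execution remains sparse. After $J$ such steps, we conclude that the input is bad. ∎

### 4.2 The four kernels

**Theorem 4.5.** *Under (1), a deterministic algorithm that is correct on at least a fraction $1/q$ of the hard inputs makes at least $(c-O(\delta))N^3/\sqrt S$ reads in the worst case. The constant in $O(\delta)$ is absolute.*

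*Proof.* For each column $k$, put $h_k=0$ for product kernels and $h_k=b\lceil k/b\rceil$ for factorizations. A pair that is relevant for $h_k$ has $m_e\ge k$. The $h_k$ take at most $\lceil1/\delta\rceil$ values, so some correct run satisfies Theorem 4.1 for all of them. Fix such a run, and let $Q$ be its number of reads.

Let $N_k$ be the number of targets for $h_k$ and $Z=V$. It equals $N^2$ for GEMM and $\binom N2$ for SYRK. It equals $\binom{\max(N-h_k,0)}2$ for Cholesky, and twice this for LU. Thus
$$\sum_kN_k\ge(\mu-O(\delta))N^3, \tag{10}$$
where $\mu=1,\frac12,\frac13,\frac16$ for GEMM, SYRK, LU and Cholesky, respectively.

The run has at most $3N^2/S+N^2/w+1\le2N^2/(\delta S)$ windows. Group them into at most $3\delta N^2/S$ *epochs* of at most $K$ consecutive windows.

*Choice of $Z$.* For GEMM, SYRK and LU, take $Z=V$ and $\Gamma'=\Gamma$ in every epoch.

For Cholesky, let $Z$ be the set of rows with at least $2\delta N$ unwritten output cells at the start of the epoch. Over the whole run, at most $2\delta N^2$ output cells are written while their row is outside $Z$. Let $\Gamma'$ be the bipartite graph of pairs with exactly one row in $Z$.

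We claim that, in any interval of the epoch, all but $o(S)$ relevant complete pairs belong to $\Gamma'$. Consider a complete pair $\{i,j\}\subseteq Z$ with $m_j\le m_i$. Fewer than $\eta N$ coordinates of row $j$ are left unaccessed. An unwritten output cell cannot be read, so the epoch writes at least $\delta N$ cells of row $j$. At most $Kw/(\delta N)$ rows have this property, and row $i$ is heavy. There are thus at most $nKw/(\delta N)=o(S)$ such pairs, which proves the claim.

*One column.* Let $r_k(t)$ be the number of coordinate cells of column $k$ accessed in window $t$. Let $\pi_k(t)$ be the number of pairs of $\Gamma'$ that meet in column $k$ during that window. Then
$$\pi_k(t)\le r_k(t)^2/\kappa, \tag{11}$$
where $\kappa=2$ for SYRK and $\kappa=4$ in the three bipartite cases.

Let $d_k(I)$ be the number of complete pairs of an interval $I$ that miss column $k$. By Definition 3.1,
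$$\sum_kd_k(I)\le\eta Nn^2. \tag{12}$$

Say that an output cell is *counted for $k$* if it is a target for $h_k$ and the set $Z$ of its epoch, and lies outside the set $\mathcal X$ for $h_k$. At least $N_k-3\delta N^2$ cells are counted. By Theorem 4.1 and the claim, an interval $I$ inside an epoch writes at most
$$(1+2\delta)S+\sum_{t\in I}\pi_k(t)+d_k(I) \tag{13}$$
counted cells.

Put $S'=(1+2\delta)S+w\le(1+4\delta)S$, and call window $t$ *rich* if $\pi_k(t)>S'$. If an epoch has $\rho$ rich windows, they write at most $\rho w$ output cells and cut the rest of the epoch into at most $\rho+1$ intervals. We apply (13) to each of these intervals. The epoch therefore writes at most
$$S'+\sum_t\min(\pi_k(t),S')+\sum_Id_k(I) \tag{14}$$
counted cells, where $t$ ranges over its windows and $I$ over its at most $K^2$ intervals.

*Summation.* By (11),
$$\min(\pi_k(t),S')\le\sqrt{\pi_k(t)S'}\le r_k(t)\sqrt{S'/\kappa}.$$
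Moreover, $\sum_{k,t}r_k(t)\le Q+N^2$. Sum (14) over all epochs and columns. The first term contributes $O(\delta)N^3$. So does the last, by (12) and (2). With (10), we obtain
$$(\mu-O(\delta))N^3\le(Q+N^2)\sqrt{(1+4\delta)S/\kappa}.$$
In each of the four cases $\mu\sqrt\kappa=c$, and $N^2=o(N^3/\sqrt S)$. ∎

If a randomized algorithm succeeds with probability at least $1/q$ on every input, some choice of its coins succeeds on a fraction $1/q$ of the hard inputs. Since $\delta$ is arbitrary, Theorem 4.5 gives the lower bounds of Theorem 1.1.

### 4.3 Real arithmetic

A *real algorithm* has $S$ real registers and a finite program, which may depend on $N$ and $S$. It may use real constants, the exact operations $+,-,\times,\div,\sqrt{\ }$, and branches on comparisons. Its slow memory obeys the rules of Section 3.1. It must halt with the exact answer on every valid input; Cholesky inputs are positive definite.

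**Corollary 4.6.** *If $S\to\infty$, $N^2/S\to\infty$ and $W=o(N\sqrt S)$, every real algorithm makes at least $(c-o(1))N^3/\sqrt S$ reads in the worst case.*

*Proof.* We use the Lang–Weil theorem [17]: a fixed geometrically irreducible variety of dimension $m$ over a finite field has $(1+o(1))q^m$ points over an extension $\mathbb F_q$, as $q\to\infty$.

Fix $\delta$, $N$ and $S$. Let $\mathcal R_0$ be the ring generated by the constants of the program. Give the $m=\sum_im_i$ free coordinates of Section 3.2 real values $\xi$ that are algebraically independent over $\mathcal R_0$. The resulting input is valid, and the run on it is a straight-line program.

Let $\mathcal R$ be the ring generated by $\mathcal R_0[\xi]$, the computed values, and the inverses of all divisors. Its generators are algebraic over $\mathcal R_0[\xi]$. Hence $\mathcal R[1/g]$ is a finite extension of $\mathcal R_0[\xi][1/g]$ for some nonzero polynomial $g$. As $\mathcal R_0$ is a finitely generated domain, it has a maximal ideal, with finite residue field, modulo which $g$ is nonzero.

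Reduction modulo this ideal gives a finite surjective morphism onto the set $\{g\ne0\}$ of affine $m$-space. After a finite field extension, its source has a geometrically irreducible component of dimension $m$. Its fibres have bounded size. By Lang–Weil, for arbitrarily large $q$, the images of its $\mathbb F_q$-points cover at least a fraction $\alpha>0$ of $\mathbb F_q^m$, where $\alpha$ does not depend on $q$.

Each such point defines a homomorphism $\mathcal R\to\mathbb F_q$. It maps the real run to a correct run on the corresponding hard input, provided each square root is given the right sign. If there are $r$ square roots, one fixed sequence of signs works for at least a fraction $\alpha2^{-r}$ of the hard inputs.

Take $q\ge\max(N,2^r/\alpha)$, and number the work locations consecutively. We obtain an algorithm over $\mathbb F_q$ with the same memory, reads and writes, to which Theorem 4.5 applies. ∎

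## 5 Communication-Optimal Algorithms

The algorithms below are versions of known ones [7, 8, 11, 18]. We check that they attain the bounds with $W=0$ throughout the range (1). They work over finite fields and over the reals.

### 5.1 Square tiles: GEMM, LU and Cholesky

Choose $s\sim\sqrt S$ so that an $s\times s$ tile and $O(s)$ other words fit in fast memory. For GEMM, accumulate each output tile by $N$ rank-one updates, each with $2s$ reads, and then write it. This takes $(2+o(1))N^3/\sqrt S$ reads.

For LU, process the tiles $(i,j)$ by increasing $\min(i,j)$, with the diagonal tile first at each stage. Load the input tile and subtract $(\min(i,j)-1)s$ rank-one updates, read from the parts of $\mathbf L$ and $\mathbf U$ already written. Then factor the tile if it is diagonal. Otherwise, solve a triangular system while streaming the diagonal tile. Write the result. The number of reads is at most
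$$\sum_{i,j\le\lceil N/s\rceil}2s^2\min(i,j)+O(N^2)=\left(\tfrac23+o(1)\right)\frac{N^3}{\sqrt S}.$$

For Cholesky, only the tiles with $i\ge j$ are needed, and each update reads one extra pivot. This gives the constant $1/3$.

### 5.2 Triangle blocks: SYRK

We use the tiled triangle blocks of [7]. Let $k\to\infty$ with $k=o(\sqrt S)$ and $k=o(N/\sqrt S)$. Put $a=\lfloor\sqrt{2S}/k\rfloor$, and let $P$ be the least prime with $P\ge N/(ka)$. Then $ka\sim\sqrt{2S}$, $P\sim N/\sqrt{2S}$ and $P\ge k$.

Pad $\mathbf A$ with zero rows and split it into $k$ zones, each made of $P$ groups of $a$ rows. For $(i,j)\in\mathbb Z_P^2$, form a block by taking group $i+ju \bmod P$ from each zone $u=0,\dots,k-1$. Two groups from different zones lie together in exactly one block.

For each block, hold the $\binom k2a^2\le(1-1/k)S$ entries between distinct groups in fast memory. Stream its $ka$ rows column by column, then write these entries. This fits because $ka=o(S/k)$. The number of reads is at most
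$$P^2kaN=(1+o(1))\frac{N^3}{\sqrt{2S}}.$$
The entries inside the zones are computed by square tiles, with $O(N^3/(k\sqrt S))$ further reads. This completes the proof of Theorem 1.1.

### 5.3 The role of writes

Theorem 1.1 is false for $W=O(N^2)$. One level of Strassen's recursion, followed by square tiles, uses $O(N^2)$ writes and lowers the GEMM constant to $7/4$. For Cholesky, one may split the matrix in halves, compute the Schur complement with triangle blocks, and store it. That update then costs $1/(8\sqrt2)$ instead of $1/8$, in units of $N^3/\sqrt S$.

Extending the GEMM bound to every $W=o(N^2)$ would rule out arithmetic circuits for matrix multiplication with fan-in two, size $O(N^2)$ and depth $O(\log N)$. Indeed, Valiant's depth reduction [20] cuts $o(N^2)$ wires of such a circuit so that the remaining depth is at most $\frac14\log_2N$. Storing the values on these wires gives an algorithm with $O(N^{9/4})$ reads and $S=N$, far below $N^3/\sqrt S$. To our knowledge, ruling out such circuits is an open problem.

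## 6 Conclusion

We have determined the leading I/O constants of GEMM, SYRK, LU and Cholesky over all algorithms that write each output once and make $o(N\sqrt S)$ other writes. The result holds for $1\ll S\ll N^2$, over fields with at least $N$ elements and in exact real arithmetic. In this setting, cancellation, coding and adaptivity do not improve the leading term. Symmetry gives SYRK exactly the factor $\sqrt2$ found in [7], whereas Cholesky can obtain that factor only through additional writes.

The optimal constants remain unknown when the number of auxiliary writes lies between $N\sqrt S$ and $N^2$. Our proof also leaves open the case of a fixed small field, where the number of access patterns is too large for the character sum estimate.
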